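# DiamondAgg: Achieving the Order-Optimal Trade-off among Links, Load and Delay in Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, how many communication links information-theoretic secure aggregation needs for a given load and delay. There are $N$ users with no pre-shared keys, of whom up to $T$ collude with the server and up to $D$ drop out. The users may send on average $1+\varepsilon$ symbols per model symbol, in $r$ rounds. For every $\varepsilon\le 1/2$ above a constant multiple of the unavoidable overhead $T/N$, the least number of links is

$$\Theta\Big(ND+T\min_{k+j=r}\big[N\varepsilon^{-1/(2^k-1)}+\varepsilon^{-1-1/(2^j-1)}\big]\Big),$$

where $k,j\ge1$. The lower bound holds for all interactive schemes, linear or not. It is attained by a new scheme, DiamondAgg, in which forwarded data also serve as keys. For bounded $T$ and $D$, SwiftAgg+ needs $\Theta(N^2)$ links to reach load $1+O(1/N)$. We show that this is unavoidable in three rounds, that $\Theta(N^{4/3})$ links are optimal in four, and that $2\log_2\log_2N\pm O(1)$ rounds are necessary and sufficient for $O(N)$ links. If message lengths must be reserved before the dropouts are known, the term $ND$ becomes $ND/\varepsilon$.

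## I. Introduction

In federated learning, a server repeatedly adds up models that users have trained on private data [2]. A secure aggregation protocol [3] delivers this sum while hiding everything else, even when some users collude with the server and others drop out. Three communication resources limit the size of such a system: the number of symbols sent, the number of pairs of nodes that must be connected, and the number of rounds.

Several protocols save links by using a sparse random topology [4], [5], but their privacy holds only with high probability over that topology. Against worst-case coalitions of size $T$, Chor and Kushilevitz [6] showed that $\Theta(NT)$ messages are necessary and sufficient for a private sum. The protocols of [7], [8] work on any graph that the coalition does not disconnect. In [6]–[8] each message is as long as a whole input, so the per-user load grows linearly with $T$.

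Jahani-Nezhad, Maddah-Ali, Li and Caire [1] proposed SwiftAgg+, which uses ramp sharing [9] to trade links for load. It has per-user load $1+(T+D)/K$ with $\frac N2(K+T+D+1)$ links, where $K$ is a design parameter. An overhead of $\varepsilon$ therefore costs $\Theta(N(T+D)/\varepsilon)$ links. Its aggregation tree changes the delay but not this count. The lower bounds in [1] concern the loads alone, and leave open whether the trade-off is optimal.

Other work has determined optimal loads when links are not counted. Zhao and Sun [10] treat keys supplied by a dealer. Yi, Zhu, Wan and Tang [11] find the cost of letting the users distribute the keys, and Zhu, Wan and Caire [12] study that problem with dropouts. Closest to our setting, Sun [13] proves that on the complete graph, without dropouts, the optimal total user-to-user rate is $N(N-1)/(N-T)$ and the optimal server rate is $1$. In particular, $\varepsilon\ge T/N$ for every scheme.

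In this paper we characterize the joint trade-off among the three resources. The main consequences are as follows.

1. The cost of collusion in SwiftAgg+, $NT/\varepsilon$ links, is what two rounds require. Each further round more than halves the exponent of $1/\varepsilon$, as long as $\varepsilon\ge N^{-1/2}$.
2. For smaller overheads there is a second obstruction, because no user may collect too much traffic. It can double the required delay.
3. Dropouts cost $\Theta(ND)$ links if message lengths may adapt to them, and $\Theta(ND/\varepsilon)$ otherwise. Extra rounds reduce neither term.

**Table I.** Order of the number of links at per-user load $1+\varepsilon$, for $D=0$ and $\varepsilon$ in the range of Theorem 1.

| Approach | $\varepsilon\ge N^{-1/2}$ | $T=O(1)$, $\varepsilon=\Theta(1/N)$ |
|---|---|---|
| SwiftAgg+ [1], any tree | $NT\varepsilon^{-1}$ | $N^2$ |
| Optimum, 2 rounds | $NT\varepsilon^{-1}$ | $N^2$ |
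| Optimum, 3 rounds | $NT\varepsilon^{-1/3}$ | $N^2$ |
| Optimum, 4 rounds | $NT\varepsilon^{-1/7}$ | $N^{4/3}$ |
| Optimum, 6 rounds | $NT\varepsilon^{-1/31}$ | $N^{8/7}$ |

We use several known tools. Proving a rank condition for generic coefficients by exhibiting a routing solution comes from algebraic network coding [14]. Our merging phase is a form of reduce-scatter [15]. Lemma 3 below contains the recoverability and coalition bounds used in [13], the first of which goes back to [6]. The squaring recursion behind the exponents also governs parallel maximum finding [16].

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\theta_k=1/(2^k-1)$. The least power of two that is at least $x$ is $\langle x\rangle$.

## II. Problem Formulation

We use the setting of [1], with rounds made explicit. User $n\in[N]$ holds a model $W_n\in\mathbb F^L$, where $\mathbb F$ is any finite field, and local randomness $Z_n$. The $Z_n$ are independent of each other and of the models. Users send messages to each other and to the server over private links. The server does not transmit.

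A set $\mathcal D$ of at most $D$ users is silent from the start, and the others are called survivors. A set $\mathcal T$ of at most $T$ users follows the protocol but colludes with the server. The users in $\mathcal H=[N]\setminus(\mathcal D\cup\mathcal T)$ are *honest*.

A scheme has *delay* $r$ if it runs in $r$ synchronous rounds. In round $t$, survivor $n$ sends $\ell^t_{n,n'}(\mathcal D)\ge0$ symbols to each other node $n'$, which may be the server. They are a function of $W_n$, $Z_n$, $\mathcal D$ and the messages that $n$ received in earlier rounds. Two conditions must hold for all $\mathcal D$, all $\mathcal T$ and every joint distribution of the models.

**1. Correctness.** The messages received by the server determine $\sum_{n\notin\mathcal D}W_n$.

**2. Privacy.** If $\mathcal V$ denotes all messages received by the server and by $\mathcal T$, then

$$I\Big((W_n)_{n\notin\mathcal T};\mathcal V\ \Big|\ \sum_{n\in\mathcal H}W_n,\ (W_n,Z_n)_{n\in\mathcal T}\Big)=0.\tag{1}$$

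**Definition 1 (Loads).** The *per-user load* and the *reserved per-user load* are

$$R=\frac1{NL}\max_{\mathcal D}\sum_{t,n,n'}\ell^t_{n,n'}(\mathcal D),\qquad \bar R=\frac1{NL}\sum_{t,n,n'}\max_{\mathcal D}\ell^t_{n,n'}(\mathcal D).$$

The first counts what is actually sent, as in [1]. The second applies when the length of each message is fixed in advance. Clearly $R\le\bar R$, and the two coincide for SwiftAgg+.

**Definition 2 (Links).** A pair of nodes is a *link* if it carries a message for some $\mathcal D$. We denote the number of links by $E$. Let $E^*(r,\varepsilon)$ be the least $E$ over all $L$ and all schemes with delay at most $r$ and $R\le1+\varepsilon$. Define $\bar E^*(r,\varepsilon)$ in the same way with $\bar R$.

**Remark 1.** Letting the users know $\mathcal D$ strengthens our lower bounds. If they do not know it, our schemes can begin with a roll call of at most two extra rounds (Section VI-C). The roll call needs no new links, and its load vanishes as $L$ grows. For $D=0$ it is not needed.

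## III. Main Results

Define

$$A_k=NT\varepsilon^{-\theta_k},\qquad B_j=T\varepsilon^{-1-\theta_j},\qquad \Psi_r=\min_{k,j\ge1,\ k+j=r}(A_k+B_j).$$

**Theorem 1.** *Let $T\ge1$, $0\le D\le N/2$, $r\ge2$ and $2^{18}T/N\le\varepsilon\le1/2$. Then*

$$E^*(r,\varepsilon)=\Theta(\Psi_r+ND).$$

*The implied constants do not depend on $N,T,D,r,\varepsilon$ or $\mathbb F$.*

**Theorem 2.** *If in addition $\varepsilon\ge2^{17}(T+D)/N$, then, again with absolute constants,*

$$\bar E^*(r,\varepsilon)=\Theta(\Psi_r+ND/\varepsilon).$$

Both theorems are proved in Section VI. We have not optimized the constants.

**Corollary 1.** *Under the assumptions of Theorem 1, let $D=O(T)$.*

*(a) If $\varepsilon\ge N^{-1/2}$, then $E^*=\Theta(NT\varepsilon^{-1/(2^{r-1}-1)})$. This is $O(NT)$ if and only if $r\ge\log_2\log_2(1/\varepsilon)-O(1)$.*

*(b) If $T=O(1)$ and $\varepsilon=\Theta(1/N)$, then $E^*=\Theta\big(N^{1+1/(2^{\lfloor r/2\rfloor}-1)}\big)$. This is $O(N)$ if and only if $r\ge2\log_2\log_2N-O(1)$.*

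*Proof.* In (a), $B_1\le NT\le A_k$ for all $k$, so $\Psi_r=\Theta(A_{r-1})$. In (b), $A_k=\Theta(N^{1+\theta_k})$ and $B_j=\Theta(N^{1+\theta_j})$. ∎

**Remark 2.** By Theorem 2, SwiftAgg+ is order-optimal for the reserved load when $D=\Omega(T)$. For the actual load, or when $D$ is much smaller than $T$, it can exceed the optimum by a factor as large as $\Theta(1/\varepsilon)$.

**Remark 3.** The lower bounds put no constraint on the server load. In our schemes one more round reduces it to at most $(1+\varepsilon/8)L$ symbols, with the same bounds on per-user load and on the order of $E$ (Section VI-A).

## IV. Illustrative Examples

Take $T=1$ and $D=0$. The counts in this section explain the two terms of $\Psi_r$. They are not used in the proofs.

### A. Received data as keys

Suppose a user splits its model into $b$ pieces for $b$ recipients. It can mask all the pieces with one key of the length of a piece. Passing that key on costs an overhead of $1/b$. But a user that has already received a random-looking message can use it as the key at no cost, since that message must be added into the sum anyway.

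Let $L=b^2$, and divide the users into trees with $b$ root users and $b^2$ leaf users each. Root user $n$ draws one key symbol $z_n$ and expands its masked model in a public basis:

$$W_n-z_nu_n=\sum_{l=1}^{b^2}m_{n,l}\,v_{n,l}.$$

In round 1 it sends $m_{n,l}$ to leaf $l$. It also shares $z_n$ among a few helpers, who add $z_nu_n$ back into the sum. Leaf $l$ forms $W_l+\sum_nm_{n,l}v_{n,l}$ and cuts it into $b$ segments. In round 2, segment $s$ of leaf $l$ of every tree goes to one user, who adds these segments and uploads the result in round 3.

A leaf sees $b$ symbols, and a user who adds segments sees $b$ symbols per tree. Each tree has $b$ keys to cover them. The keys are the only overhead, namely $O(b)$ symbols for every $b^4$ model symbols. Thus $O(b)$ links per user give overhead $O(b^{-3})$. This is the term $A_2$.

### B. The need for gradual merging

In the same example the server sees $b^4$ symbols of partial sums. If there are fewer than about $b^3$ trees, there are too few keys to hide them. Sending the partial sums to a single user does not help, since that user may collude. They must be merged over several rounds by users who each see a small part. This produces the term $B_j$.

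## V. The Proposed DiamondAgg Scheme

Fix $k,j\ge1$ with $k+j=r$, and assume $T\ge1$ and $2^{17}(T+D)/N\le\varepsilon\le1/2$. The traffic grows during the first rounds, peaks in a single round, and then shrinks.

**1) Choosing the parameters.** Put

$$M=\langle64(T+D)\rangle,\qquad Q=\langle8/\varepsilon\rangle,$$

$$\lambda=\min\Big\{Q,\ \Big\langle\max\Big(2Q^{\theta_k},\ \frac{2DQ}M,\ \frac{640\,Q^{1+\theta_j}}N\Big)\Big\rangle\Big\}.\tag{2}$$

Then $Q\ge16$, $QM\le N/64$, $4\le\lambda\le Q$ and $\lambda M\ge2DQ$.

**Lemma 1.** *There are $h\le k$ and powers of two $4\le\Delta_1\le\dots\le\Delta_h$ with product $Q$ such that $\Delta_1\le\lambda$ and $\Delta_{i+1}\le\Delta_i^2/2$ for all $i<h$. If $h\ge2$, they also satisfy $\Delta_1\Delta_2\ge\lambda$.*

*Proof.* Write $Q=2^q$ and $\lambda=2^{b+1}$, so $q\ge4$ and $b\ge1$. Start from $e_i=2^{i-1}b+1$, and let $h$ be least with $e_1+\dots+e_h\ge q$. If $\lambda=Q$, then $h=1$. Otherwise $(2^k-1)b\ge q$, so $h\le k$.

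If $h\ge3$, minimality gives $q\ge(2^{h-1}-1)b+h\ge h(b+1)$. Hence $q\ge2h$ in all cases. While $e_1+\dots+e_h>q$, decrease the first of the largest exponents by one. That exponent is at least $3$, so the inequalities $2\le e_i\le e_{i+1}\le2e_i-1$ are preserved. Finally put $\Delta_i=2^{e_i}$.

The exponent $e_1$ is decreased only when all the exponents are equal, which requires $h(b+1)>q$. So $\Delta_1=\lambda$ if $h\ge3$. If $h=2$, then $\Delta_1\Delta_2=Q\ge\lambda$. ∎

Let $Q_i=\Delta_1\cdots\Delta_i$ with $Q_0=1$, and let $\nu=\sum_{i=1}^hQ/Q_{i-1}\in[Q,2Q]$. Let $\mu$ be the largest power of two with $\mu\nu M\le N-M$. Then

$$\mu\ge16,\qquad \mu QM\le N\le5\mu QM.\tag{3}$$

We regard each model as a vector of $K$ symbols over a finite extension $\mathbb K$ of $\mathbb F$. The integer $K$ is chosen so that all message lengths below are integers. The field is chosen in Section VI-D.

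**2) Arranging the users in trees.** Set aside $M$ users as *anchors*. Divide the others into $\mu\nu$ *clusters* with between $M$ and $2M$ members each.

Form $\mu\Delta_1$ identical trees, with the root at level $h$ and the leaves at level $1$. A tree node at level $i$ is a *block* of $\Delta_i/\Delta_1$ clusters, and it has $\Delta_i$ children if $i\ge2$. Level $i$ thus contains $\mu Q/Q_{i-1}$ clusters in total, and every cluster is used.

Each cluster at level $i\ge2$ *feeds* one cluster in each child block. This is done evenly, so that each cluster of the child is fed by $\Delta_i/\Delta_{i-1}$ clusters. Users at level $h$ are *root users*, and users at level $1$ are *leaf users*.

**3) Sending keys.** In round 1, each root user sends $K/(\Delta_hM)$ fresh uniform symbols to each surviving anchor. Each anchor sends $2K/M$ fresh uniform symbols to every other surviving anchor.

Every symbol position $e$ in Steps 3 and 4 has a public vector $v_e\in\mathbb K^K$, and any $K$ of these vectors are linearly independent. Let $m_e$ be the symbol sent in position $e$. The *residual* of survivor $n$ is

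$$Y_n=W_n+\sum_{e\text{ received by }n\text{ in Steps 3, 4}}m_ev_e\ -\sum_{e\text{ sent by }n\text{ in Step 3}}m_ev_e.\tag{4}$$

For a dropped user put $Y_n=0$.

**4) Spreading.** A user $n$ at level $i\ge2$ acts in round $h-i+1$. For each member of each cluster $C'$ that its cluster feeds, it has $K/(\Delta_i|C'|)$ *regular* positions. This makes $K$ regular positions in all. Each of these links also has $\eta_i=2D/(\Delta_iM)\le1$ times as many *spare* positions.

The user takes all regular positions that lead to survivors, and completes them to $K$ positions, by a fixed rule, with spare ones that lead to survivors. This is possible because at most a fraction $\eta_i/2\le1/2$ of its positions lead to dropped users. It sends in these $K$ positions the unique symbols satisfying

$$\sum_em_ev_e=Y_n.\tag{5}$$

**5) Grouping the leaf users.** Divide the leaf clusters into $G_1=Q/\lambda$ *groups of stage 1*, each with $\lambda/\Delta_1$ clusters from every tree. Put

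$$G_0=\mu QM,\qquad f_1=\mu\lambda M,\qquad f_{s+1}=f_s^2/2,\qquad P_1=\lambda M,$$

so that $G_1=G_0/f_1$. While $s<j$ and $G_s>1$, unite the groups of stage $s$ into groups of stage $s+1$, taking $a_{s+1}=\min(f_{s+1},G_s)$ at a time. Set

$$G_{s+1}=G_s/a_{s+1},\qquad P_{s+1}=\max(P_s,\ a_{s+1}/\mu).$$

All these numbers are powers of two. Let $\sigma\le j$ be the last stage. We claim that

$$G_\sigma\le\mu M/64,\qquad \sum_{s=1}^\sigma G_sP_s\le3G_0/\mu.\tag{6}$$

The first bound is clear if $G_\sigma=1$. Otherwise $\lambda<Q$, $\sigma=j$ and $G_\sigma=G_0/(f_1\cdots f_j)$. By (2) and (3), $f_1/2\ge64Q^{\theta_j}$. Hence $f_1\cdots f_j\ge(f_1/2)^{2^j-1}\ge64Q$, as required.

For the second bound, every stage with $G_s=G_{s-1}/f_s$ has $P_s=f_s/\mu$ and $G_sP_s=G_{s-1}/\mu$. These stages contribute at most $2G_0/\mu$. Only the last stage can be of another kind, and then $G_\sigma P_\sigma=\max(P_{\sigma-1},G_{\sigma-1}/\mu)\le G_0/\mu$.

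Each group of stage $s$ appoints $P_s$ of its members as *combiners*. We require that no user is appointed twice and that no cluster supplies more than $M/4$ combiners. To achieve this, mark $M/4$ users in each leaf cluster and appoint marked users stage by stage. A group of stage $s$ has $G_0/(4G_s)$ marked users. By (6), it needs at most $3G_0/(\mu G_s)$ of them for stages $1,\dots,s$.

**6) Merging.** Each leaf user encodes $Y_n$ with a common Reed–Solomon code of dimension $K$ and length $K'=(1+1/Q)K$. Write $Y_n(c)$ for coordinate $c$ of the codeword. For stage $s$, cut $[K']$ into $P_s$ equal consecutive *segments*, and give one segment to each combiner of each group. A combiner *serves* the coordinates in its segment.

For each coordinate $c$, define a forest $\mathcal F_c$ on the leaf users:

- The parent of a user that does not serve $c$ is the stage-1 combiner serving $c$ in its stage-1 group.
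- For $s<\sigma$, the parent of a stage-$s$ combiner serving $c$ is the stage-$(s+1)$ combiner serving $c$ in its stage-$(s+1)$ group.
- The stage-$\sigma$ combiners serving $c$ report to the server.

Each user adds $Y_n(c)$ to the symbols from its children and passes on the result. Users that do not serve $c$ do so in round $h$, and stage-$s$ combiners serving $c$ do so in round $h+s$. A stage-1 combiner counts a silent child as zero. A combiner of a later stage stays silent if any child is silent.

**7) Recovering the sum.** In round 2, each anchor uploads its residual. By (4) and (5), the residuals of the leaf users and the anchors add up to $\sum_{n\notin\mathcal D}W_n$.

The server obtains coordinate $c$ of the sum of the leaf codewords unless a dropped combiner serves $c$. At most $DK'/P_1\le2DK/(\lambda M)\le K'-K$ coordinates are therefore missing. The server decodes the sum of the leaf residuals and adds the uploads of the anchors. This proves correctness.

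## VI. Theoretical Analysis

### A. Delay, Load and Number of Links

The delay is $h+\sigma\le k+j=r$.

In units of one model, every user reserves $1$, plus the following amounts in total.

- The Reed–Solomon code adds at most $N/Q$.
- There are at most $2M\mu\Delta_h$ root users, so their keys add at most $2\mu M$.
- The keys between anchors add at most $2M$.
- If $h\ge2$, the spare positions add at most
$$\sum_{i\ge2}\frac{2M\mu Q}{Q_{i-1}}\,\eta_i\le\frac{8D\mu Q}{Q_2}\le\frac{8D\mu Q}{\lambda}\le4\mu M.$$

By (3), the excess is at most $N/Q+7\mu M\le8N/Q$. Hence $\bar R\le1+\varepsilon$.

Level $i\ge2$ uses at most $4M^2\mu Q\,\Delta_i/Q_{i-1}$ links in Step 4. The ratio $\Delta_i/Q_{i-1}$ is at most $\lambda$ for $i=1$, and by Lemma 1 it at least halves with each level. So Step 4 uses at most $4NM\lambda$ links.

At most $NP_1=NM\lambda$ links enter stage 1. For $s\ge2$, the number entering stage $s$ is $G_{s-1}P_s\le G_{s-1}f_s/\mu=2^{1-s}G_0\lambda M$, and these add up to at most $NM\lambda$. Keys and uploads use at most $NM+N$ links. By (2),

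$$E\le7NM\lambda=O\big(NMQ^{\theta_k}+NDQ+MQ^{1+\theta_j}\big)=O(A_k+B_j+ND/\varepsilon).\tag{7}$$

The last step uses $M=O(T+D)$ and $Q\le N$.

To justify Remark 3, choose $P_1$ leaf users that are not combiners as collectors, one for each stage-1 segment. Let the anchors encode their residuals too. Every upload in coordinate $c$ now goes to the collector of $c$. The collector forwards the sum, unless a combiner was silent in that coordinate.

A dropped user still erases at most one segment, and the server receives at most $K'$ symbols. The extra load is at most $M$ models, which the bound $N/Q+7\mu M$ absorbs. There are $O(NM\lambda)$ extra links. The collectors see only functions of what the server saw before, so privacy is unaffected.

### B. Lower Bounds

Consider any scheme with delay $r$ and $R\le1+\varepsilon$, under the assumptions of Theorem 1. Let the models be independent and uniform, and measure lengths and entropies in units of one model. Messages to dropped users, and messages between users in round $r$, have no effect on the server, so we delete them.

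Write $\Omega_n=(W_n,Z_n)$, and let $\Omega_{-n}$ be the data of all other users. Let $d_n$ be the number of users linked to $n$, so that $\sum_nd_n\le2E$.

**Lemma 2.** *Fix $\mathcal D$, a survivor $n$, a round $t$ and a set $\mathcal J$ of other users. Consider all messages sent by $n$, except those sent to $\mathcal J$ in rounds $\ge t$, together with all messages sent by $\mathcal J$ in rounds $>t$. These messages and $\Omega_{-n}$ determine $W_n$. In particular, their total length is at least $1$.*

*Proof.* We reconstruct the messages of all users other than $n$, round by round. A user outside $\mathcal J$ receives only listed or reconstructed messages. The same is true of a user in $\mathcal J$ before round $t$, which determines what it sends up to round $t$. Its later messages are listed. We thus obtain all that the server receives, hence the sum, and hence $W_n$. ∎

Let $\Pi_n^t$ consist of the messages that $n$ sends in rounds $\le t$ and receives in rounds $<t$. The event that $\Pi_n^t$ takes a given value is the intersection of a condition on $\Omega_n$ and a condition on $\Omega_{-n}$. Therefore

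$$I(\Omega_n;\Omega_{-n}\mid\Pi_n^t)=0.\tag{8}$$

**Lemma 3.** *Every user has $d_n>T+D$. When $\mathcal D=\emptyset$ and $|\mathcal T|\le T$, the messages between honest users have total length at least $N-|\mathcal T|-1$.*

*Proof.* By (8) and Lemma 2 with $\mathcal J=\emptyset$, the transcript $\Pi_n^r$ determines $W_n$ for every survivor $n$.

If $d_n\le T+D$, split the neighbors of $n$ between $\mathcal T$ and $\mathcal D$. The coalition then knows $\Pi^r_n$, and so it knows $W_n$. Since $N\ge T+D+2$, there is another honest user, and this contradicts (1).

For the second claim, (1) shows that the honest models have entropy $|\mathcal H|-1$ given their sum and all that the coalition knows. The messages between honest users complete every $\Pi_n^r$, and so they remove this uncertainty. ∎

Now take $\mathcal D=\emptyset$. By Lemma 2, user $n$ sends a total length $1+\varepsilon_n$ with $\varepsilon_n\ge0$. Also $\sum_n\varepsilon_n\le\varepsilon N$. Let $x_n^t$ be the length that $n$ sends to users in rounds $\le t$, and let $y_n^t$ be the length that it receives in rounds $\ge t$. Define

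$$\alpha_t=\varepsilon+\frac1N\sum_nx_n^t,\qquad\beta_t=2\varepsilon+\frac1N\sum_ny_n^t.$$

Then $\alpha_0=\varepsilon$ and $\beta_r=2\varepsilon$. The next two lemmas limit how fast the traffic can grow and how fast it can shrink.

**Lemma 4.** *For $1\le t<r$, $\ \alpha_t^2\le\dfrac{18E}{NT}\,\alpha_{t-1}$.*

*Proof.* Fix $n$, and let $\mathcal T$ be the $T$ users to which $n$ sends the most in rounds $\le t$. Let $U$ denote those messages and $u$ their length, so $u\ge Tx_n^t/d_n$. Let $w_n$ be the length that $n$ receives before round $t$.

There are at least two honest users, so (1) makes $U$ independent of $W_n$. With (8), this gives

$$1=H(W_n\mid U)\le H(\Pi_n^t\mid U)+H(W_n\mid\Pi_n^t,\Omega_{-n}).$$

The first term on the right is at most the length of $\Pi_n^t$ minus $u$. By Lemma 2, the second is at most the length that $n$ sends after round $t$. Thus $1\le w_n+1+\varepsilon_n-u$, and so

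$$x_n^t\le\frac{d_n}T(\varepsilon_n+w_n).$$

Since $x_n^t\le1+\varepsilon_n$, we also have

$$x_n^t\le\varepsilon_n+\min(1,x_n^t)\le\varepsilon_n+\sqrt{x_n^t}.\tag{9}$$

Substitute the previous bound under the root and sum over $n$. Cauchy–Schwarz and the identity $\sum_nw_n=\sum_nx_n^{t-1}$ give

$$\alpha_t\le2\varepsilon+\sqrt{\frac{2E}{NT}\,\alpha_{t-1}}.$$

By Lemma 3, $2E\ge NT$, so the root is at least $\sqrt\varepsilon\ge\varepsilon$. The right side is therefore at most three times the root. ∎

**Lemma 5.** *For $1\le t<r$, $\ \beta_t^2\le\dfrac{49\,\varepsilon E}{T}\,\beta_{t+1}$.*

*Proof.* Let $\mathcal T$ be the $T$ users that receive the most in total. By Lemma 3, they and the server together receive at most

$$(1+\varepsilon)N-(N-T-1)\le2\varepsilon N.$$

Consequently every other user receives at most $2\varepsilon N/T$.

Let $o_n$ be the length that $n$ sends after round $t$, including uploads. The bound just proved for the server gives $\sum_no_n\le N\beta_{t+1}$. Let $\rho_{n,n'}$ be the length sent from $n$ to user $n'$ in rounds $\ge t$. Apply Lemma 2 with $\mathcal J=\{n':\rho_{n,n'}>o_{n'}\}$ to get

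$$\sum_{n'}\max(0,\ \rho_{n,n'}-o_{n'})\le\varepsilon_n.$$

Collecting these terms by recipient gives $y_n^t\le d_no_n+\xi_n$, where $\xi_n\ge0$ and $\sum_n\xi_n\le\varepsilon N$. For $n\notin\mathcal T$ it follows that

$$y_n^t\le\xi_n+\min\Big(\frac{2\varepsilon N}T,\ d_no_n\Big)\le\xi_n+\sqrt{\frac{2\varepsilon N}{T}\,d_no_n}.$$

Sum over $n$, bounding the contribution of $\mathcal T$ by $2\varepsilon N$. By Cauchy–Schwarz,

$$\beta_t\le5\varepsilon+\sqrt{\frac{4\varepsilon E}T\,\beta_{t+1}}.$$

Since $4\varepsilon E/T\ge2\varepsilon N\ge1$, the root is at least $\sqrt{2\varepsilon}\ge2\varepsilon$. The right side is therefore at most $7/2$ times the root. ∎

If a positive sequence satisfies $u_t^2\le c\,u_{t-1}$, then $u_k\le(c\,u_0^{\theta_k})^{1-2^{-k}}$. In particular, for $k\ge1$,

$$u_k\ge1/2\quad\Longrightarrow\quad c\ge u_0^{-\theta_k}/4.\tag{10}$$

By Lemma 3, the users exchange a total length of at least $N-1$. Hence $\alpha_{r-1}\ge1/2$, and $\alpha_{t-1}+\beta_t\ge1$ for every $t$. Let $k\in[r-1]$ be least with $\alpha_k\ge1/2$, and put $j=r-k$. Then $\alpha_{k-1}\le1/2$, so $\beta_k\ge1/2$.

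Apply (10) to $\alpha_0,\dots,\alpha_k$ and to $\beta_r,\dots,\beta_k$. This gives $E\ge A_k/72$ and $E\ge B_j/392$. Together with Lemma 3,

$$E\ge\Psi_r/464,\qquad E\ge ND/2.\tag{11}$$

Finally, suppose that $\bar R\le1+\varepsilon$ and $D\ge1$. Let user $n$ reserve a total length $1+\bar\varepsilon_n$, of which $\bar x_n$ is for messages to users. Let the $D$ users for which it reserves the most drop out. Lemma 2 with $\mathcal J=\emptyset$ gives $D\bar x_n/d_n\le\bar\varepsilon_n$. As in (9), $\bar x_n\le\bar\varepsilon_n+\sqrt{d_n\bar\varepsilon_n/D}$. Summing and using $\sum_n\bar x_n\ge N-1$, we obtain

$$1-\frac1N\le\varepsilon+\sqrt{\frac{2E\varepsilon}{ND}},\qquad\text{so}\qquad E\ge\frac{ND}{32\,\varepsilon}.\tag{12}$$

### C. Proof of Theorems 1 and 2

The lower bounds are (11) and (12). The upper bounds use the following statement, which implies (1) for every distribution and is proved in Section VI-D.

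**Proposition 1.** *The field $\mathbb K$ and the vectors $v_e$ can be chosen so that the following holds for all $\mathcal D$ and $\mathcal T$. For fixed models, the joint law of $(Z_n)_{n\in\mathcal T}$ and $\mathcal V$ depends only on $(W_n)_{n\in\mathcal T}$ and $\sum_{n\in\mathcal H}W_n$.*

Theorem 2 now follows from (7) with the best choice of $k$ and $j$. A user needs to know only which of its neighbors have dropped, and one round of greetings provides this.

For Theorem 1, construct DiamondAgg for $2T$ colluders and no dropouts. It has $O(\Psi_r)$ links. Designate $2D$ of the users as stand-ins, and link each of them to every node. This adds at most $2DN$ links.

At least $D$ stand-ins survive. Give the role of each dropped user to a different surviving stand-in, who plays it with the zero model and fresh randomness, in addition to its own role. The delay and the total number of symbols do not increase, and the server obtains the correct sum. A coalition of $T$ users controls at most $2T$ roles, and its extra roles have zero models. Privacy follows from Proposition 1.

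Here the roll call takes two rounds: all survivors greet the stand-ins, who then announce $\mathcal D$. In both schemes its length does not grow with $L$, while $L$ can be made arbitrarily large by running independent copies in parallel. ∎

### D. Proof of Privacy

Fix $\mathcal D$ and $\mathcal T$. We first list what the coalition observes. We then route a separate hidden key to each observation, and finally choose one set of vectors that works for all $\mathcal D$ and $\mathcal T$.

A key is *hidden* if its sender and recipient are both honest, and *visible* otherwise. A symbol of Step 4 is *exposed* if an honest user sends it to a colluder.

The colluding combiners serve at most $TK'/P_1\le2TK/(\lambda M)\le K$ coordinates. Choose a set $J$ of $K$ coordinates that contains them. For each $c\in J$, delete $\mathcal T$ from the forest $\mathcal F_c$. The honest users in a remaining component form a *cell* for $c$, provided there are any. Its *value* is the sum of $Y_n(c)$ over the cell. The *observables* are the exposed symbols and the values of all cells.

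**Lemma 6.** *The observables, the visible keys and $(W_n,Z_n)_{n\in\mathcal T}$ determine the sum of the leaf residuals. They also determine all of $\mathcal V$ except the uploads of the honest anchors.*

*Proof.* By induction on the rounds, these data determine the residuals of the colluders and their messages in Steps 3 and 4. In Step 6, the pattern of silence depends only on $\mathcal D$.

For $c\in J$, a symbol received by a colluder or by the server is the sum over a full subtree of $\mathcal F_c$. This subtree is a union of remaining components and colluders, so the sum is known. In the same way we know, for each group of stage $\sigma$, the coordinates in $J$ of the sum of its codewords. Any $K$ coordinates determine a codeword. This gives the sum of the leaf residuals, and also the symbols in coordinates outside $J$, which reach the coalition only at the server. ∎

Build an acyclic network on the honest users of the trees, with the following arcs of capacity one:

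- an arc from a source to a root user for each hidden key that it sends;
- an arc for each regular position between two honest users;
- an arc from the sender of each exposed symbol to a sink;
- for each cell, a new vertex with an arc from each member and one arc to the sink.

The arcs into the sink correspond to the observables.

**Lemma 7.** *There are arc-disjoint paths from the source, one ending in each arc into the sink.*

*Proof.* By the integrality of maximum flows, a fractional flow that saturates these arcs suffices. We charge the unit demand of each observable to honest users, and then supply the charges. Every cluster has at least half of its members honest. Every leaf cluster has at least $M/2$ honest members that are not combiners.

*Exposed symbols.* Charge each to its sender. Suppose the children of a level-$i$ block contain $\tau$ colluders. Each user of the block sends at most $2\tau K/(\Delta_iM)$ exposed symbols, including spare ones. Increase the charges so that each cluster of the block is charged $4\tau K/\Delta_i$, shared equally by its honest members. Surplus flow can be discarded afterwards. The block is then charged $4\tau K/\Delta_1$, so a tree is charged at most $4TK/\Delta_1$.

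*Small cells.* Call a cell for $c$ *small* if its component contains no stage-1 combiner serving $c$. Charge it to any one member. There are two kinds.

In the first kind, the cell is a single user whose parent is a colluding stage-1 combiner. Such a combiner serves at most $2K/(\lambda M)$ coordinates and has at most $2M\lambda/\Delta_1$ children in each tree. These cells charge a tree at most $4TK/\Delta_1$.

In the second kind, the component consists of combiners of stages $\ge2$. A member of lowest stage has a colluding combiner as a child, and different components have different such children. Over all $c$ there are at most $2TK/(\lambda M)\le TK/\Delta_1$ of these cells.

Small cells occur only for coordinates served by colluders. They therefore charge any one user at most $2TK/(\lambda M)$.

*Large cells.* Any other cell contains all honest non-combiners of some stage-1 group. It thus has at least $M/2$ members in every tree. Split its charge equally among the $\mu\Delta_1$ trees, and within each tree equally among $M/2$ members. A user lies in one cell for each $c\in J$, so it is charged at most $2K/(\mu\Delta_1M)$ in this way.

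The top vertex of such a component reports to the server or to a colluding combiner of some stage $s\ge2$. Over all coordinates, that combiner has at most $a_sK'/P_s\le2\mu K$ incoming arcs. By (6), the number of large cells is at most

$$2T\mu K+G_\sigma K\le\mu K(2T+M/64).$$

They charge a tree at most $(2T+M/64)K/\Delta_1$.

*Totals.* Since $M\ge64T$ and $\lambda\ge\Delta_1$, the charges satisfy

$$\text{each tree:}\ \ \Big(11T+\frac M{64}\Big)\frac K{\Delta_1}\le\frac{MK}{4\Delta_1},\qquad\text{each leaf user:}\ \ \frac{(2T+2)K}{M\Delta_1}\le\frac K{4\Delta_1}.\tag{13}$$

*The flow.* Across each tree edge, send the total charge of the subtree below it. Suppose the parent block has level $i$. Draw this flow equally from its $\Delta_i/\Delta_1$ clusters, and within each cluster equally from the honest members.

If $i\ge3$, each sender divides its share equally among the honest members of the cluster $C'$ that it feeds. By (13), a link carries at most

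$$\frac{MK}{4\Delta_i}\cdot\frac2M\cdot\frac2{|C'|}=\frac K{\Delta_i|C'|},$$

which is its number of regular positions.

If $i=2$, each sender divides its share in proportion to the charges of the leaf users. By (13), a link carries at most

$$\frac K{4\Delta_1}\cdot\frac{\Delta_1}{\Delta_2}\cdot\frac2M=\frac K{2M\Delta_2}\le\frac K{\Delta_2|C'|}.$$

In a block of level at least $2$, the inflow, the outflow and the charges are all split equally among the clusters, and then equally among their honest members. Flow is therefore conserved at every user.

By (13), an honest root user needs at most $K/(2\Delta_h)$ from the source. This also holds when $h=1$, by the bound for leaf users. It has that many hidden keys, because at least $M/2$ anchors are honest. ∎

For fixed models and visible keys, the observables are an affine function of the hidden root keys. Let $\mathbf O$ be its linear part, which does not depend on the models. Treat the entries of the vectors $v_e$ as indeterminates, over a finite extension of $\mathbb F$ in which the Reed–Solomon code is defined.

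**Lemma 8.** *The matrix $\mathbf O$ has full row rank over the field of rational functions in these indeterminates.*

*Proof.* For a survivor $n$ of level at least $2$, let $\mathbf V_n$ be the matrix whose columns are the $K$ vectors in (5). For a leaf user, let $\mathbf V_n^{-1}$ be the fixed invertible map from $Y_n$ to $(Y_n(c))_{c\in J}$. In both cases the $K$ outputs of $n$ are

$$\mathbf V_n^{-1}Y_n=\mathbf V_n^{-1}W_n+\sum_em_e\,g_e,\qquad g_e=\pm\mathbf V_n^{-1}v_e,$$

where $e$ and its sign are as in (4). The entries of $\mathbf O$ are polynomials in the vectors $g_e$.

Take the paths of Lemma 7. If $e$ is a key or a regular position on a path, let $g_e$ be the unit vector of the output by which the path continues. When the path next enters a cell for $c$, this output is coordinate $c$. Set every other $g_e$ to zero. A user lies in only one cell for each $c$. So the linear part of each observable is now exactly the key at the start of its path. Hence some minor of $\mathbf O$ that uses all the rows is a nonzero polynomial $p(g)$.

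It remains to realize a choice with $p(g)\ne0$ by actual vectors. Given any $g$, the equations $v_e=\pm\mathbf V_ng_e$ define vectors level by level, starting from the leaves. Thus $q(g)=\prod_n\det\mathbf V_n$ is a polynomial in $g$. It is nonzero, since vectors in general position yield a $g$ from which they are recovered.

Over the algebraic closure, choose $g$ with $p(g)q(g)\ne0$. For the corresponding vectors every $\mathbf V_n$ is invertible and the minor is nonzero. ∎

The hidden keys between anchors contribute a zero-sum tuple to the residuals of the honest anchors. With indeterminate vectors, this linear map is onto the space of all zero-sum tuples. To see this, divide the $K$ coordinates equally among $M/2$ honest anchors. Give the $2K/M$ keys that another honest anchor sends to one of them the unit vectors of that recipient's coordinates. For each coordinate these keys form a star on the honest anchors, which generates all zero-sum tuples. So the map has the required rank for one choice of vectors, and hence for indeterminate ones.

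There are finitely many pairs $(\mathcal D,\mathcal T)$. For each, the two rank conditions ask that certain nonzero rational functions do not vanish. The same is true of the condition that any $K$ vectors be independent. Over a large enough finite extension $\mathbb K$, one choice of the $v_e$ satisfies them all.

*Proof of Proposition 1.* With this choice, fix the models. The visible keys and $(Z_n)_{n\in\mathcal T}$ have a joint law that does not depend on the models. Given them, the observables are uniform, because $\mathbf O$ has full row rank.

The observables do not involve the hidden keys between anchors. Given all the other keys, those keys make the uploads of the honest anchors uniform subject to their sum. By Step 7, that sum equals $\sum_{n\notin\mathcal D}W_n$ minus the residuals of the leaf users and of the colluding anchors. It is therefore determined by $\sum_{n\in\mathcal H}W_n$ and the data in Lemma 6. By the same lemma, those data determine the rest of $\mathcal V$.

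The whole view can thus be sampled from $(W_n)_{n\in\mathcal T}$ and $\sum_{n\in\mathcal H}W_n$ alone. ∎

## VII. Conclusion

We have determined, up to absolute constants, the number of links needed for secure aggregation with a given per-user load and delay. Two constraints account for the cost of collusion. Traffic can grow only as fast as received data supply masks, and it can shrink only as fast as users may safely collect it. DiamondAgg meets both constraints at once. For bounded $T$ and $D$, it attains the $1+O(1/N)$ loads of SwiftAgg+ with $O(N)$ links in place of $\Theta(N^2)$, using the optimal $2\log_2\log_2N\pm O(1)$ rounds.

The construction has large constants and uses generic coefficients over a large extension field. It remains open to find explicit codes, the exact leading constants, and the trade-off when users may drop out in the middle of the protocol.

## References

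[1] T. Jahani-Nezhad, M. A. Maddah-Ali, S. Li, and G. Caire, "SwiftAgg+: Achieving asymptotically optimal communication loads in secure aggregation for federated learning," arXiv:2203.13060, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[4] J. H. Bell, K. A. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova, "Secure single-server aggregation with (poly)logarithmic overhead," in *Proc. ACM CCS*, 2020.

[5] J. So, B. Güler, and A. S. Avestimehr, "Turbo-Aggregate: Breaking the quadratic aggregation barrier in secure federated learning," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[6] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inf. Process. Lett.*, vol. 45, no. 4, 1993.

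[7] G. Kreitz, M. Dam, and D. Wikström, "Practical private information aggregation in large networks," in *Proc. NordSec*, 2010.

[8] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794, 2018.

[9] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[10] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," arXiv:2101.07750, 2021.

[11] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[12] J. Zhu, K. Wan, and G. Caire, "Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning," arXiv:2610.25743, 2026.

[13] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

[14] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.

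[15] P. Patarasuk and X. Yuan, "Bandwidth optimal all-reduce algorithms for clusters of workstations," *J. Parallel Distrib. Comput.*, vol. 69, no. 2, 2009.

[16] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, no. 3, 1975.
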